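# Generic Identifiability of Overlapping Causal Factor Graphs with Feedback Loops and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor graphs make causal discovery practical for thousands of variables by routing all effects through a few factors. Their guarantees assume that there are no feedback loops and no hidden confounders, although gene regulatory networks have both. Here, we show that both assumptions can be dropped, with no interventional data, when the factors share enough parents and children. Consider a linear model with $d$ variables, $m$ factors, $k$ confounders and no self-loops. Under a counting condition on the graph, and for almost all weights, the covariance matrix determines every causal effect among all such models with no larger value of $2m+k$. With Gaussian noise, the result extends from covariances to distributions for uniquely solvable models whose factors are leaky-ReLU networks. For random factor graphs of fixed edge density, identification reaches $m$ proportional to $d$, which in the linear case is the optimal order. For unconfounded linear models constrained only to have rank $m$ and a zero diagonal, the generic threshold is instead $m=\sqrt d\pm1$. Finally, under a stronger overlap condition, we give a polynomial-time spectral algorithm for linear models. For fixed $m$ and $k$, Gaussian noise and random weights of order $d^{-1/2}$, it is consistent from $n\gg d$ samples, and no estimator is consistent from $n\ll d$.

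## 1 Introduction

Learning which variables act on which is especially hard in large systems such as the cell. Lopez, Hütter, Pritchard and Regev [1] proposed to exploit the organization of genes into programs. In their factor graphs, each of $m$ factors reads one set of variables and drives another. Their method, DCD-FG, scales to a thousand genes.

The theory of these graphs [1, 2, 3] assumes acyclicity and causal sufficiency, and [1] names feedback, confounding and the noise model as directions for further work. The first two look like obstacles of principle. A linear Gaussian model on a single directed cycle is generically unidentifiable, even when the graph is known [4]. A dense cyclic graph can have more edges than the covariance matrix has distinct entries.

In this work, we show that factor structure can overcome these obstacles (Table 1). Our starting point is a design choice in DCD-FG: to avoid self-loops, no variable may be both a parent and a child of the same factor. Each factor therefore contributes two vectors with disjoint supports to the low-rank part of the covariance. When different factors overlap, such pairs of vectors are rare enough to reveal the parent and child subspaces. The sign of a quadratic form then tells the two apart.

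**Table 1:** Comparison with related work. Each row has further assumptions.

| Related work | Cycles | Confounders | Main requirement | Target |
|---|---|---|---|---|
| Factor DAGs [1, 2, 3] | ✗ | ✗ | faithfulness | graph or its class |
| Half-trek criteria [5, 6] | ✓ | ✓ | known graph | effects |
| Experimental methods [7, 8] | ✓ | ✓ | interventions | graph and effects |
| Non-Gaussian models [9] | ✓ | ✓ | non-Gaussian noise | equivalence class |
| Gaussian scores [10, 11] | ✓ | ✓ | Gaussian noise | equivalence class |
| **This work** | ✓ | ✓ | overlapping factors, least $2m+k$ | graph and effects |

We first present the model and earlier work (Section 2). We then prove identifiability and determine the order of the number of factors it tolerates (Section 3). Finally, we give an algorithm and its sample complexity (Section 4).

## 2 Background

### 2.1 Causal Factor Graphs

A *factor graph* on the features $[d]$ assigns to each factor $f\in[m]$ a child set $C_f$ and a parent set $P_f$, with
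$$C_f\cap P_f=\emptyset .$$
Its half-square has an edge $i\to j$ whenever $i\in P_f$ and $j\in C_f$ for some $f$. These are the $f$-DiGraphs of [1] without self-loops. Cycles of every other length are allowed. We add $k$ hidden confounders with child sets $D_1,\dots,D_k$, and call $r=2m+k$ the *size* of the graph. The true graph always has $m\ge1$.

A *linear model* on this graph is
$$X=A(W^\top X+\xi)+\Gamma\eta+\varepsilon. \tag{1}$$
The columns $a_f$ of $A$, $w_f$ of $W$ and $\gamma_l$ of $\Gamma$ are supported in $C_f$, $P_f$ and $D_l$. The noise vectors $\varepsilon,\xi,\eta$ are centered and mutually uncorrelated. Their covariances are a positive diagonal matrix $\Omega$, an arbitrary $\Xi\succeq0$, and $I_k$. Taking $\Xi=0$ gives deterministic factors.

The matrix of direct effects is $B=AW^\top$. For almost all weights, its support is the half-square. We require $I-B$ to be invertible, so that $X$ has covariance
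$$\Sigma=(I-B)^{-1}\Psi(I-B)^{-\top},\qquad \Psi=\Omega+A\Xi A^\top+\Gamma\Gamma^\top .$$
An intervention on some features replaces their equations in (1). Hence $(B,\Psi)$ determines all interventional means and covariances whenever the modified system has a unique solution.

### 2.2 Causal Discovery with Cycles and Confounders

Half-trek criteria identify effects in a known graph [5, 6]. An unknown cyclic graph can be learned from perfect or shift interventions [7, 8]. From observational data, the usual target is an equivalence class, both with non-Gaussian noise [9] and with Gaussian noise [10, 11, 12]. Low rank has been used to model confounding in sparse DAGs [13] and as a constraint on DAG weights [14]. The closest results [2, 3] identify acyclic, unconfounded factor graphs in which each factor has a private parent and a private child. We know of no earlier result that identifies an unknown, dense, cyclic and confounded graph from one covariance matrix.

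Several of our tools are borrowed. The separation of the diagonal from a low-rank matrix is due to Anderson and Rubin [15], and its counting form appears in [16]. Fixing a rotation through zero patterns is classical in factor analysis and dictionary learning [15, 17]. Our dimension count resembles those of phase retrieval [18], and piecewise affine models are analyzed one piece at a time in [19]. The algorithm linearizes quadratic constraints as in [20], and diagonalizes an element of a Lie algebra as in [21].

## 3 Factor Graphs with Feedback

### 3.1 Definitions and relationship to factor analysis

Write
$$K=\Sigma-\Omega,\qquad Z=[A,\ \Omega W,\ \Gamma]\in\mathbb R^{d\times r},$$
and let $K^+$ be the pseudoinverse of $K$. In ordinary factor analysis, $K$ is positive semidefinite. Here, each causal factor contributes a negative direction.

**Proposition 1 (Geometry of the covariance).** *Let $A,W,\Gamma$ be any matrices with $I-AW^\top$ invertible, with no restriction on supports. Then $\operatorname{col}K\subseteq\operatorname{col}Z$. If $Z$ has rank $r$, then $K$ has $m+k$ positive and $m$ negative eigenvalues, and*
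$$A^\top K^+A=0,\quad(\Omega W)^\top K^+A=I-W^\top A,\quad(\Omega W)^\top K^+\Omega W=-(W^\top\Omega W+\Xi). \tag{2}$$
*In that case, for any bases $Y_c$ of $\operatorname{col}A$ and $Y_p$ of $\operatorname{col}\Omega W$,*
$$B=Y_c\left[Y_p^\top(K^++\Omega^{-1})Y_c\right]^{-1}Y_p^\top\Omega^{-1}. \tag{3}$$

The proof is in Appendix A. Formula (3) requires no knowledge of $\Gamma$ or $\Xi$. It remains to find $\Omega$ and two subspaces, and one condition on the graph does both.

**Definition 1 (Overlap).** The $r$ labelled sets $C_f,P_f,D_l$ are the *sides* of the graph. We call the $C_f$ child sides and the $P_f$ parent sides. The $D_l$ are neither. For a nonempty set $T$ of sides, let $S_T\subseteq[d]$ be their union. A pair $T,T'$ is *split* if one of them contains only child sides and the other only parent sides. The graph has *overlap* if
$$|S_T\cap S_{T'}|\ge|T|+|T'|+1 \tag{4}$$
for every pair that is not split, including $T=T'$. It has *full overlap* if (4) holds for every pair other than the pairs $\{C_f\},\{P_f\}$.

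For example, overlap holds if any two sides, other than a child side and a parent side, share $2r+1$ features. Here and below, the two sides may coincide. The condition covers cyclic and acyclic graphs alike.

### 3.2 Identifiability from Observational Data

**Theorem 1 (Identifiability with feedback and confounding).** *Fix a factor graph with overlap, and fix $\Omega$. For Lebesgue-almost all weights $(A,W,\Gamma)$ and all $\Xi$, the following holds. Let primes denote any linear model on any factor graph with $2m'+k'\le2m+k$.*

1. *If $\Sigma'=\Sigma$, then $m'=m$, $k'=k$, $B'=B$, $\Omega'=\Omega$ and $\Psi'=\Psi$.*
2. *Suppose that the true graph has full overlap, and that $\Sigma'$ and $\Sigma$ agree off the diagonal. Then, after relabelling the factors, $a'_f$ has support $C_f$ and $w'_f$ has support $P_f$.*

The competing model need not be generic, nor have overlap. The true effects are thus those of every smallest model that fits the covariance. By part 2, under full overlap the factors' parents and children remain identified after adding uncorrelated measurement errors of unknown variances.

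We next consider the mechanisms used by DCD-FG. A *piecewise affine model* is
$$X=F(X)+E,\qquad F(x)=\beta+Ah(x),\qquad E\sim\mathcal N(0,\Psi),$$
with $\Psi$ as above. Each $h_f$ is a continuous function of $x_{P_f}$ that is affine on each of finitely many polyhedral pieces. We require $x\mapsto x-F(x)$ to be a bijection. This holds if the graph is acyclic or if $F$ is a contraction.

**Theorem 2 (Neural network factors).** *Fix a factor graph with overlap, and fix $\Omega$. Let each $h_f$ be a separate fully connected leaky-ReLU network with nonzero slopes, of any width and depth. Consider parameters for which $x\mapsto x-F(x)$ is a bijection, with $A$, $\Gamma$ and the network weights outside a Lebesgue-null set. Then every piecewise affine model with $2m'+k'\le2m+k$ and the same distribution has $F'=F$ and $\Psi'=\Psi$.*

Both proofs are in Appendix B. We also show there that the requirement of shared parents cannot simply be deleted. With disjoint parent sets, however large, a continuum of different effect matrices can have the same covariance.

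### 3.3 Statistical Properties of Random Factor Graphs with Feedback

Fix $p\in(0,1/2]$. In a *random factor graph*, each feature is a child of each factor with probability $p$, a parent with probability $p$, and otherwise neither. It is a child of each confounder with probability $p$. These choices are independent across pairs.

We say that weights are *unidentifiable* if, with the noise covariances fixed, they lie on a curve of admissible weights along which $\Sigma$ is constant and $B$ is not.

**Theorem 3 (Linearly many factors).** *Fix $\gamma\in(0,p)$. For some $c>0$ and all large $d$, each of the following holds with probability at least $1-e^{-cd}$.*

1. *If $2m+k\le(p-\gamma)d$, the random factor graph has full overlap.*
2. *If $m\ge(1+\gamma)d/(2p)$, almost all weights of the linear model on it are unidentifiable.*

Appendix A.4 of [1] compares factor graphs with the plain rank constraint of [14], and prefers them on practical grounds. With feedback, the two differ sharply in identifiability. Under a plain rank constraint, the absence of self-loops says only that $AW^\top$ has zero diagonal. Equivalently, each row of $[A,W]$ lies on the quadric
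$$\mathcal Q=\{(a,w)\in\mathbb R^{2m}:a^\top w=0\},$$
which we equip with surface measure.

**Theorem 4 (Square-root threshold for matrix rank).** *Let $k=0$, $\Xi=0$ and $3\le m\le d/2$, and fix $\Omega$. For almost all $[A,W]\in\mathcal Q^d$:*

1. *If $d>m^2+m$, then $(B,\Omega)$ is the only pair with covariance $\Sigma$ whose effect matrix has zero diagonal and rank at most $m$.*
2. *If $d<m^2-m$, the weights are unidentifiable in $\mathcal Q^d$.*

In this range, only values with $|m-\sqrt d|<1$ are left undecided. Both theorems are proved in Appendix C.

## 4 Spectral Discovery of Causal Factor Graphs

Searching a subspace for vectors with disjoint supports appears combinatorial. However, $x$ and $y$ have disjoint supports exactly when $xy^\top+yx^\top$ has zero diagonal, which is a linear condition on that matrix. We compute all matrices of this kind and separate children from parents using their common symmetries.

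For $\tau\ge0$, the *$\tau$-kernel* of a positive semidefinite form is the span of its eigenvectors with eigenvalue at most $\tau$. Spaces of matrices carry the Frobenius inner product.

**Algorithm 1 (Spectral factor graph recovery).** The input is a positive diagonal $\hat\Omega$, a symmetric $\hat K$ of rank $r$, and a tolerance $\tau$.

1. Let $U\in\mathbb R^{d\times r}$ be an orthonormal basis of $\operatorname{col}\hat K$, with rows $u_i$. On symmetric $r\times r$ matrices, compute an orthonormal basis $Q_1,\dots,Q_s$ of the $\tau$-kernel of
$$\Phi(Q)=\sum_{i:\,u_i\ne0}(u_i^\top Qu_i)^2/\|u_i\|^2 .$$
2. Let $\Pi$ be the orthogonal projector onto the $\tau$-kernel of $\sum_jQ_j^2$. On all $r\times r$ matrices, compute the $\tau$-kernel $\mathfrak g$ of
$$J\mapsto\|J\Pi\|_F^2+\sum_j\|JQ_j+Q_jJ^\top\|_F^2 .$$
3. Let $J$ be the projection onto $\mathfrak g$ of a standard Gaussian matrix. Discard its eigenvalues of modulus at most $\tau$. Group the others by linking those within distance $\tau$.
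4. For each group, take an orthonormal basis $O$ of its invariant subspace. Append $UO$ to $Y_c$ if $\|O^\top U^\top\hat K^+UO\|\le\tau$, and to $Y_p$ otherwise.
5. Return $\hat B$ given by (3), with $\hat K,\hat\Omega$ in place of $K,\Omega$.

**Random weights.** For the statistical analysis, we fix $m$, $k$ and $\Xi$, and let $d$ grow. The rows $(a,w,g)$ of $\sqrt d\,[A,W,\Gamma]$ are i.i.d. from a fixed compactly supported law $\nu$ with these properties:

- $a_fw_f=0$ for all $f$, and $I-\mathbb E[wa^\top]$ is invertible.
- Given which coordinates are nonzero, these coordinates have a joint density.
- Any two coordinates, other than one of $a$ and one of $w$, are both nonzero with positive probability.

The variances $\Omega_{ii}$ are i.i.d. from a fixed law on a compact subset of $(0,\infty)$, independently of the weights. An example is the random graph of Section 3.3 with weights uniform on $[-d^{-1/2},d^{-1/2}]$. In this scaling, each direct effect is $O(1/d)$, while $\|B\|_F$ converges to a positive constant.

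**Theorem 5 (Computation and sample size).** *Consider a linear model with $r$ known.*

1. *Suppose that any two sides share at least $r(r+1)$ features, except that a child side and a parent side may instead be disjoint. For every $\Omega$ and almost all weights, $B$ can be computed from $\Sigma$ with probability one, using polynomially many exact arithmetic operations and eigendecompositions.*
2. *Take random weights and $n$ i.i.d. Gaussian observations, with sample covariance $\hat\Sigma$ and $n/d\to\infty$. Put $\delta=\sqrt{d/n}+1/d$. Run Algorithm 1 with $\hat\Omega=\operatorname{diag}\hat\Sigma$, a best rank-$r$ approximation $\hat K$ of $\hat\Sigma-\hat\Omega$, and $\tau=\sqrt\delta$. Then $\|\hat B-B\|_F=O_P(\delta)$.*
3. *In the same model, there is $\kappa>0$ such that every estimator satisfies $\mathbb P(\|\hat B-B\|_F\le\kappa)\to0$ when $n/d\to0$.*

The proof is in Appendix D. By Hoeffding's inequality, random factor graphs satisfy the hypothesis of part 1 with high probability when $r\le p\sqrt d/2$.

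## 5 Discussion

For generic factor graphs with overlap, the exclusion of self-loops identifies the causal effects from observational data, in the presence of feedback and confounding. Genes that take part in several programs are the source of this identification.

The results have limits. As in factor analysis, uniqueness holds among models of least size, and some such restriction is needed because every positive definite covariance is fitted by a complete DAG. Theorem 2 uses Gaussian noise and has no accompanying finite-sample bound. The constants in Theorem 5 depend on the fixed parameters of the model, including $m$ and $k$. We report no experiments.

Random factor graphs are identifiable up to $m$ of order $d$, whereas our algorithm reaches order $\sqrt d$. Whether this gap reflects computational hardness is open.

# Appendices

Appendix A computes the covariance. Appendix B proves the identifiability theorems, Appendix C the two thresholds, and Appendix D the guarantees for the algorithm.

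## A Geometry of the covariance

*Proof of Proposition 1.* Since $\det(I_d-AW^\top)=\det(I_m-W^\top A)$, the matrix $N=(I_m-W^\top A)^{-1}$ exists. Put $L=(I-B)^{-1}=I+ANW^\top$, so that $LA=AN$, and put $\Lambda=W^\top\Omega W+\Xi$. Expanding $\Sigma=L\Psi L^\top$ gives $K=\tilde ZH\tilde Z^\top$, where $\tilde Z=[A,\Omega W,L\Gamma]$ and
$$H=\begin{pmatrix}N\Lambda N^\top&N&0\\N^\top&0&0\\0&0&I_k\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}0&N^{-\top}&0\\N^{-1}&-\Lambda&0\\0&0&I_k\end{pmatrix}.$$
The columns of $L\Gamma-\Gamma$ lie in $\operatorname{col}A$, so $\tilde Z$ is $Z$ times an invertible matrix. This gives the inclusion.

The leading $2m\times2m$ block of $H$ is a nondegenerate form that vanishes on an $m$-dimensional subspace. It therefore has signature $(m,m)$. If $Z$ has rank $r$, the signature of $K$ follows by Sylvester's law of inertia. Moreover, $\tilde Z^\top K^+\tilde Z=H^{-1}$, which gives (2).

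Finally, write $Y_c=AR_c$ and $Y_p=\Omega WR_p$. By (2), the bracket in (3) equals $R_p^\top(I-W^\top A+W^\top A)R_c=R_p^\top R_c$. The right side of (3) is therefore $AW^\top$. ∎

## B Identifiability of factor graphs with feedback

We first show that generic combinations of columns of $Z$ have few accidental zeros. We then recall how the diagonal of $K$ is recovered, and combine the two facts with Proposition 1.

### B.1 Zero-counting lemma

Join each feature to the sides that contain it. We say that $Z$ is in *general position* if every square submatrix whose rows and columns admit a perfect matching is nonsingular. Each such determinant is a nonzero polynomial in the weights. So, for every $\Omega$, almost all weights give general position.

**Lemma 1.** *Let $Z$ be in general position, and let $c\ne0$ have support $T$. Then $Zc$ has at most $|T|-1$ zero entries in $S_T$.*

*Proof.* Suppose that $Zc$ vanishes on a set $R\subseteq S_T$ with $|R|=|T|$. For $R'\subseteq R$, let $\partial R'$ be the set of sides in $T$ that meet $R'$. Since $|\partial R|\le|R|$, there is a minimal nonempty $R_0\subseteq R$ with $|\partial R_0|\le|R_0|$.

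Every nonempty proper subset $R'$ of $R_0$ has $|\partial R'|>|R'|$, and every feature of $R_0$ lies in some side of $T$. Hence $|\partial R_0|=|R_0|$, and Hall's theorem matches $R_0$ to $\partial R_0$. The submatrix $Z_{R_0,\partial R_0}$ is thus nonsingular. But it annihilates the nonzero vector $c_{\partial R_0}$, a contradiction. ∎

### B.2 Diagonal completion lemma

**Lemma 2 (after [15]).** *Suppose that for each $i$ there are disjoint $r$-element sets $\mathcal I,\mathcal J\subseteq[d]\setminus\{i\}$ such that the row submatrices $Z_{\mathcal I}$ and $Z_{\mathcal J}$ are nonsingular. Then $K$ is the only matrix of rank at most $r$ that agrees with $\Sigma$ off the diagonal.*

*Proof.* By Appendix A, $K=ZH_0Z^\top$ with $H_0$ invertible, so $K_{\mathcal{IJ}}$ is nonsingular. Let $K'$ be any matrix as in the statement. Its minor with rows $\mathcal I\cup\{i\}$ and columns $\mathcal J\cup\{i\}$ vanishes. Therefore
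$$K'_{ii}=\Sigma_{i\mathcal J}\,\Sigma_{\mathcal{IJ}}^{-1}\,\Sigma_{\mathcal Ii}. \tag{5}$$
The same formula holds for $K_{ii}$. ∎

### B.3 Proof of the main theorem

*Proof of Theorem 1.* Assume general position, and suppose that $\Sigma'$ and $\Sigma$ agree off the diagonal.

Taking $T'=T$ in (4) gives $|S_T\setminus\{i\}|\ge2|T|$ for all $T$ and $i$. Apply Hall's theorem to two copies of each side. This yields disjoint sets $\mathcal I,\mathcal J$ avoiding $i$, each matched to all the sides. By general position, Lemma 2 applies.

By Proposition 1, $K'=\Sigma'-\Omega'$ has rank at most $2m'+k'\le r$. Hence $K'=K$. As $K$ has rank $r$, the matrix $Z'$ has exactly $r$ columns, they are independent, and $\operatorname{col}Z'=\operatorname{col}Z$. Comparing signatures gives $m'=m$ and $k'=k$.

Fix a factor $f$ of the competing model. Write $a'_f=Zc$ and $\Omega'w'_f=Zc'$, where $c$ and $c'$ have nonempty supports $T$ and $T'$. There are no self-loops, so at each feature one of these two vectors vanishes. Lemma 1 gives
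$$|S_T\cap S_{T'}|\le|T|+|T'|-2. \tag{6}$$
By overlap, the pair $T,T'$ is split. Thus one of the two vectors lies in $\operatorname{col}A$ and the other in $\operatorname{col}\Omega W$.

By (2) for the competing model, the form $x^\top K^+x$ is negative at $\Omega'w'_f$. By (2) for the true model, it vanishes on $\operatorname{col}A$. So $a'_f\in\operatorname{col}A$ and $\Omega'w'_f\in\operatorname{col}\Omega W$. This holds for every $f$, and counting dimensions gives
$$\operatorname{col}A'=\operatorname{col}A,\qquad\operatorname{col}\Omega'W'=\operatorname{col}\Omega W .$$

If $\Sigma'=\Sigma$, then $\Omega'=\Sigma-K=\Omega$. Formula (3) gives $B'=B$, and then $\Psi'=(I-B)\Sigma(I-B)^\top=\Psi$. This proves part 1.

Under full overlap, (6) forces $T=\{C_g\}$ and $T'=\{P_g\}$ for some factor $g$. The map $f\mapsto g$ is a bijection because the columns of $A'$ are independent. By general position, $a_g$ and $w_g$ have supports exactly $C_g$ and $P_g$. This proves part 2. ∎

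### B.4 Piecewise affine models

*Proof of Theorem 2.* Fix an activation pattern of $h_f$. The corresponding gradient is $W_1^\top u$, where $W_1$ is the first weight matrix and $u$ is a polynomial in the later weights. Since both slopes are nonzero, $u$ is not identically zero: keep only one path through the network. When $u\ne0$, the linear map $W_1\mapsto W_1^\top u$ is onto $\mathbb R^{P_f}$. There are finitely many patterns. By Fubini's theorem, outside a null set of parameters, $[A,\Omega\,Dh(x)^\top,\Gamma]$ is in general position on every piece.

Now take a competing model, and an open cell of a common refinement of the two polyhedral partitions. On this cell, $F(x)=Bx+b$ and $F'(x)=B'x+b'$. By injectivity, $I-B$ and $I-B'$ are invertible. The true log-density on the cell is
$$-\tfrac12(x-F(x))^\top\Psi^{-1}(x-F(x))+\text{const},$$
and similarly for the competitor. These polynomials agree, so their Hessians agree:
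$$(I-B)^\top\Psi^{-1}(I-B)=(I-B')^\top\Psi'^{-1}(I-B').$$
Thus $(B,\Psi)$ and $(B',\Psi')$ define linear models on the two factor graphs with the same covariance. The proof of Theorem 1 used only general position, so $B'=B$ and $\Psi'=\Psi$. Equality of the gradients then gives $b'=b$. The union of the cells is dense, so $F'=F$ by continuity. ∎

### B.5 Disjoint parent sets

**Example 1.** Let $m\ge4$, $k=0$, $\Xi=0$ and $\Omega=I$. Suppose that the $P_f$ are pairwise disjoint and that $C_g$ meets $P_f$ whenever $f\ne g$.

For an $m\times m$ matrix $Y$ with zero diagonal, column $f$ of $A+WY$ vanishes on $P_f$. So $B_Y=(A+WY)W^\top$ belongs to a factor graph of the same size. With $E=I-W^\top A$, its precision matrix differs from that of $B$ by
$$W\left(Y^\top W^\top WY-E^\top Y-Y^\top E\right)W^\top .$$

For generic weights, the map $Y\mapsto E^\top Y+Y^\top E$ is onto the symmetric matrices. Indeed, if a symmetric $Q$ is orthogonal to its image, then $EQ$ is a diagonal matrix $D$, and $DE^\top=EQE^\top$ is symmetric. The off-diagonal entries of $E$ vary freely and are generically nonzero. So $D\ne0$ would force $E_{12}E_{23}E_{31}=E_{21}E_{32}E_{13}$, which generically fails.

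By the implicit function theorem, the matrices $B_Y$ near $B$ with covariance $\Sigma$ form a manifold of dimension $m(m-1)-m(m+1)/2=m(m-3)/2>0$.

## C Thresholds for the number of factors

### C.1 Dimension lemma

**Lemma 3.** *Let the weights range over a connected analytic submanifold on which $\det(I-B)$ is not identically zero. If the map from weights to $B$ has larger generic rank than the map from weights to $\Sigma$, then almost all weights are unidentifiable.*

*Proof.* Both maps are rational, so both attain their maximal rank on an open set of full measure. There, the fibers of the map to $\Sigma$ are manifolds whose codimension is its rank. Their tangent spaces are too large to lie in the kernel of the differential of $B$. ∎

### C.2 Random factor graphs

*Proof of Theorem 3.* For part 1, call $C_f$ and $P_f$ partners. A feature lies in two given sides that are not partners with probability at least $p^2$. It avoids $t$ given sides with probability at most $(1-p)^t$, because $1-2p\le(1-p)^2$. Choose $t$ with $(1-p)^t\le\gamma/8$. By Hoeffding's inequality and a union bound over polynomially many events, the following hold with probability at least $1-e^{-cd}$:

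- (a) Any two sides that are not partners share at least $p^2d/2$ features.
- (b) Each side has at least $(p-\gamma/4)d$ features.
- (c) Any $t$ distinct sides cover all but $\gamma d/4$ features.

Take $T,T'$ other than two partner singletons, with $|T|\le|T'|$, and let $d$ be large. If $|T'|<t$, some side of $T$ and some side of $T'$ are not partners, and (a) gives (4). If $|T|<t\le|T'|$, then (b) and (c) give $|S_T\cap S_{T'}|\ge(p-\gamma/2)d\ge r+t$. If $|T|\ge t$, then (c) gives $|S_T\cap S_{T'}|\ge(1-\gamma/2)d\ge2r+1$. So (4) holds in all cases.

For part 2, let $\ell=\lceil(1/2+\gamma/4)d\rceil$. By a Chernoff bound, each feature $i$ is a child of at least $\ell$ factors, except with exponentially small probability. Condition on the edges at $i$. For $\ell$ of these factors in turn, choose a parent that has not been chosen before. Each choice fails with probability at most $(1-p)^{d-\ell}$. So, except with exponentially small probability, the procedure succeeds for every $i$.

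On this event, for generic $W$, the vectors $\{w_f:i\in C_f\}$ have rank at least $\ell$ for each $i$. Row $i$ of $B$ ranges over their span as row $i$ of $A$ varies. The map to $B$ therefore has rank at least $d\ell>d(d+1)/2$, and Lemma 3 applies. ∎

### C.3 Matrix rank

We use three standard facts on semialgebraic sets [22]. Dimension does not increase under semialgebraic maps. It is at most the dimension of the image plus the largest dimension of a fiber. It is unchanged by Zariski closure.

The subset $\{a\ne0\}$ of $\mathcal Q$ is a dense connected analytic manifold of dimension $2m-1$. Consequently, a polynomial that is not identically zero on a power of $\mathcal Q$ vanishes only on a subset of lower dimension. A quadratic form that vanishes on $\mathcal Q$ is a multiple of $a^\top w$.

*Proof of Theorem 4.* Rescaling the features preserves $\mathcal Q$, so we assume $\Omega=I$. Let $z_i$ be the rows of $Z=[A,W]$. Almost surely, any $2m$ rows are independent and $I-B$ is invertible.

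For part 2, $B$ determines $(A,W)$ up to the action of $\mathrm{GL}_m$, so the map to $B$ has generic rank $(2m-1)d-m^2$. The matrix $\Sigma-I$ is symmetric of rank at most $2m$, and such matrices form a set of dimension $2md-m(2m-1)$. The first number exceeds the second exactly when $d<m^2-m$. Lemma 3 concludes.

For part 1, we have $d\ge4m+1$, so Lemma 2 applies. As in Theorem 1, every competitor has $\Omega'=I$ and $\operatorname{col}Z'=\operatorname{col}Z$. Hence $B'=Z\Theta Z^\top$ with $\operatorname{rank}\Theta\le m$. Write $B=Z\Theta_0Z^\top$, where $\Theta_0=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$.

The Gram matrix $M=Z^\top Z$ lies in the hyperplane $\mathcal H$ of symmetric matrices with $\operatorname{Tr}(\Theta_0M)=0$. Equality of the precision matrices says that $\Theta$ belongs to
$$\mathcal F(M)=\{\Theta:\operatorname{rank}\Theta\le m,\ \ \Theta+\Theta^\top-\Theta^\top M\Theta=\Theta_0+\Theta_0^\top-\Theta_0^\top M\Theta_0\}.$$
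The zero diagonal of $B'$ says that $z_i^\top\Theta z_i=0$ for all $i$. In Steps 1–3, $M$ ranges over the positive definite elements of $\mathcal H$ for which $I-W^\top A$ is invertible, where $[A,W]$ is any matrix with Gram matrix $M$.

*Step 1: $\dim\mathcal F(M)\le m(m-1)$.* Each element gives a model $B'=A'W'^\top$, possibly with self-loops, that has the same $K$. By (2), the form $K^+$ vanishes on $\operatorname{col}A'$, and the form $K^++I$ vanishes on $\operatorname{col}W'$. Also by (2), both forms have signature $(m,m)$ on $\operatorname{col}Z$.

An $m$-dimensional subspace on which such a form vanishes is the graph of an isometry from its positive part to its negative part. These subspaces are parameterized by $\mathrm O(m)$, which has dimension $m(m-1)/2$. By (3), the two subspaces determine $B'$, which proves the bound.

*Step 2: for $M$ outside a set of lower dimension, no $\Theta\in\mathcal F(M)\setminus\{\Theta_0\}$ has a quadratic form that vanishes on $\mathcal Q$.* Such a $\Theta$ gives $B'+B'^\top=t(B+B^\top)$ for some $t$, and hence
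$$B'^\top B'-B^\top B=(t-1)(B+B^\top). \tag{7}$$
If $W^\top x=0$, evaluating both quadratic forms at $x$ gives $B'x=0$. So $B'=A'W^\top$ for some $A'$. Applying (7) to such an $x$ with $A^\top x\ne0$ gives $t=1$. Then $(A'-A)W^\top$ is skew-symmetric, so $A'=A+WY$ with $Y\ne0$ skew-symmetric. Equation (7) becomes
$$Y^\top(W^\top A)+(W^\top A)^\top Y+Y^\top(W^\top W)Y=0. \tag{8}$$

For fixed $Y$ of rank $s>0$, this is linear in $M\in\mathcal H$. As $E$ ranges over $m\times m$ matrices, $Y^\top E+E^\top Y$ ranges over all symmetric matrices whose form vanishes on $\ker Y$. Traceless $E$ suffice, since $E=I$ gives zero. Thus (8) imposes at least $s(m-s)+s(s+1)/2$ independent conditions on $M$. The skew-symmetric matrices of rank $s$ have the smaller dimension $s(m-s)+s(s-1)/2$. This proves the claim.

*Step 3: each free row removes one dimension.* Let $\ell=d-2m>m(m-1)$. Let $\mathcal B\subseteq\mathcal H\times\mathcal Q^\ell$ consist of the tuples $(M,z_1,\dots,z_\ell)$ for which some $\Theta\in\mathcal F(M)\setminus\{\Theta_0\}$ satisfies $z_i^\top\Theta z_i=0$ for all $i\le\ell$. Outside the exceptional set of Step 2, the fiber of $\mathcal B$ over $M$ has dimension at most
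$$m(m-1)+\ell(2m-2)<\ell(2m-1).$$
So $\mathcal B$ has lower dimension than $\mathcal H\times\mathcal Q^\ell$.

*Step 4: the other $2m$ rows make $M$ free.* Let $\pi(Z)=(Z^\top Z,z_1,\dots,z_\ell)$ for $Z\in\mathcal Q^d$. Take any tuple in $\mathcal H\times\mathcal Q^\ell$ with $R=M-\sum_{i\le\ell}z_iz_i^\top\succ0$. The matrix $R^{1/2}(\Theta_0+\Theta_0^\top)R^{1/2}$ is traceless. Its form therefore vanishes at some unit vector and, by induction, at every vector of some orthonormal basis $(e_j)$. The $2m$ vectors $R^{1/2}e_j$ lie on $\mathcal Q$, and their outer products sum to $R$. So the tuple is in the image of $\pi$, and this image has full dimension.

Some polynomial $q$ therefore vanishes on $\mathcal B$ but not on the whole image. Then $q\circ\pi\ne0$ almost everywhere on $\mathcal Q^d$, and at those points $\Theta=\Theta_0$. ∎

## D Analysis of the spectral algorithm

### D.1 Exact recovery

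*Proof of Theorem 5, part 1.* We first compute $K$. By Lemma 1, every nonzero vector of $\operatorname{col}Z$ has at least $r^2+1>2r$ nonzero entries. Fix $i$, and start with $\mathcal I=\mathcal J=\emptyset$. Suppose that $\mathcal I,\mathcal J$ are disjoint, avoid $i$, have equal size less than $r$, and that $K_{\mathcal{IJ}}$ is nonsingular.

The Schur complement $K-K_{\cdot\mathcal J}K_{\mathcal{IJ}}^{-1}K_{\mathcal I\cdot}$ is nonzero, and its rows and columns lie in $\operatorname{col}Z$. A nonzero row thus has a nonzero entry in some column $v\notin\mathcal I\cup\mathcal J\cup\{i\}$. That column has a nonzero entry in some row $u\notin\mathcal I\cup\mathcal J\cup\{i,v\}$. Such entries depend only on off-diagonal entries of $\Sigma$, so we can search for one and add $u$ to $\mathcal I$ and $v$ to $\mathcal J$. After $r$ rounds, (5) gives $K_{ii}$.

We now run Algorithm 1 on $(\Omega,K)$ with $\tau=0$. Write $Z=UR$ and $Q=R\Theta R^\top$. Then $\Phi(Q)=0$ exactly when $Z\Theta Z^\top$ has zero diagonal.

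Consider the entrywise products of columns $\alpha$ and $\beta$ of $Z$, over all unordered pairs of intersecting sides, including $\alpha=\beta$. These products are generically independent. To see this, assign to each pair its own feature in the intersection, which the hypothesis permits. Set that row of $Z$ to one in columns $\alpha,\beta$ and to zero elsewhere. The resulting square system is triangular with unit diagonal. Therefore, writing $\rho_\alpha$ for the columns of $R$,
$$\ker\Phi=\operatorname{span}\{\rho_\alpha\rho_\beta^\top+\rho_\beta\rho_\alpha^\top:\text{ sides }\alpha,\beta\text{ are disjoint}\}. \tag{9}$$

Let $\Delta$ be the bipartite graph that joins a child side and a parent side when they are disjoint. It has no isolated vertex, because $C_f\cap P_f=\emptyset$. So $\Pi$ projects onto the orthogonal complement of the $\rho_\alpha$ indexed by child and parent sides.

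Identify vectors with linear forms. For an edge $\alpha\beta$ of $\Delta$, the equation $JQ+QJ^\top=0$ becomes the polynomial identity
$$(J\rho_\alpha)\,\rho_\beta=-\rho_\alpha\,(J\rho_\beta).$$
By unique factorization, it holds exactly when $J\rho_\alpha=\lambda\rho_\alpha$ and $J\rho_\beta=-\lambda\rho_\beta$ for some $\lambda$. Hence an element of $\mathfrak g$ is given by one free scalar $\lambda$ for each connected component of $\Delta$. It acts as $\lambda$ on the child sides of that component, as $-\lambda$ on its parent sides, and as zero on the range of $\Pi$.

For the Gaussian element, these scalars are almost surely nonzero with distinct absolute values. After multiplication by $U$, each eigenspace for a nonzero eigenvalue is thus spanned by columns of $A$ alone or of $\Omega W$ alone. By (2), the form $K^+$ vanishes on the former and is negative definite on the latter. Step 4 sorts them correctly, and (3) returns $B$. ∎

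### D.2 Finite samples

We use two standard results. For $n\ge d$ Gaussian samples, $\mathbb E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{d/n}$ [23]. Next, consider a diagonalizable matrix whose eigenbasis has bounded condition number. A perturbation of norm $O(\delta)$ moves its eigenvalues by $O(\delta)$. It also moves by $O(\delta)$ the spectral projector of a group of eigenvalues separated from the others by a constant gap [24]. We need this only for symmetric matrices and for matrices of fixed size.

*Proof of Theorem 5, part 2.* By the law of large numbers, $Z^\top Z$, $W^\top A$, $W^\top\Omega W$ and $W^\top\Gamma$ converge. The limit of $Z^\top Z$ is positive definite by the density assumption, and that of $I-W^\top A$ is invertible. By Appendix A, the $r$ nonzero eigenvalues of $K$ converge to nonzero limits, and $\max_i|K_{ii}|=O_P(1/d)$.

It follows that $\hat\Omega$, $\hat\Omega^{-1}$, $\hat K$ and $\hat K^+$ are within $O_P(\delta)$ of their targets in operator norm. Put $R=(Z^\top Z)^{1/2}$ and $U=ZR^{-1}$. The law of the output does not depend on the basis chosen in step 1. We may therefore assume that the estimated basis satisfies $\|\hat U-U\|_F=O_P(\delta)$. We compare the noisy run with the exact run ($\tau=0$), using the same Gaussian matrix.

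For $\|Q\|_F\le1$, the function $u\mapsto(u^\top Qu)^2/\|u\|^2$ has gradient of norm $O(\|u\|)$. By the Cauchy–Schwarz inequality,
$$\|\hat\Phi-\Phi\|\le C\sum_i(\|u_i\|+\|\hat u_i\|)\,\|\hat u_i-u_i\|=O_P(\delta).$$
This function is homogeneous of degree two, so $\Phi$ converges by the law of large numbers. By the density assumption, the kernel of the limit is given by (9) at the limit of $R$, where "disjoint" now means never simultaneously nonzero under $\nu$. At finite $d$, the kernel of $\Phi$ contains the corresponding space, which has the same dimension. So, with probability tending to one, (9) holds and the nonzero eigenvalues of $\Phi$ exceed a positive constant. Since $\delta\ll\tau\ll1$, step 1 finds $\ker\Phi$ up to $O_P(\delta)$.

The two forms of step 2 depend smoothly on the subspaces already found, and not on the basis $(Q_j)$. In the exact run they are continuous functions of $R$, with kernels of constant dimension by Appendix D.1. Their nonzero eigenvalues are thus bounded below near the limit of $R$. Hence $\Pi$, $\mathfrak g$ and $J$ are found up to $O_P(\delta)$.

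The exact $J$ has an eigenbasis of bounded condition number. Its scalars $\lambda$ converge in law to a nondegenerate Gaussian vector, so the inverse gaps between its distinct eigenvalues are $O_P(1)$. With probability tending to one, steps 3 and 4 therefore form the correct groups and sort them correctly. They return $Y_c$ and $Y_p$ up to $O_P(\delta)$, for suitable choices of bases.

Finally, the exact bracket in (3) is $R_p^\top R_c$, whose inverse is bounded in probability. Thus $\|\hat B-B\|=O_P(\delta)$. The difference has rank at most $2m$, which gives the Frobenius bound. ∎

### D.3 Lower bound

*Proof of Theorem 5, part 3.* Let $\mathbb P_0$ be the law under which the parameters are drawn as before, but the observations come from $\mathcal N(0,\Omega)$. The matrix $\Omega^{-1/2}\Sigma\Omega^{-1/2}$ has at most $r$ eigenvalues different from one, and these eigenvalues and their inverses are $O_P(1)$. Hence the log-likelihood ratio $\mathcal L=\log(d\mathbb P/d\mathbb P_0)$ is $O_P(n)=o_P(d)$ under $\mathbb P$.

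Split $[d]$ into two halves $\mathcal I,\mathcal J$. For some $c>0$, we have $\sigma_{\min}(W_{\mathcal J})\ge c$ with probability tending to one. Let $\mathcal E$ be the event that this holds and that $\|\hat B-B\|_F\le\kappa$. Since $B_{\mathcal{IJ}}=A_{\mathcal I}W_{\mathcal J}^\top$, on $\mathcal E$ we have
$$\|A_{\mathcal I}-\hat A\|_F\le\kappa/c,\qquad\text{where }\hat A=\hat B_{\mathcal{IJ}}W_{\mathcal J}(W_{\mathcal J}^\top W_{\mathcal J})^{+}.$$

Under $\mathbb P_0$, $\hat A$ is independent of $A_{\mathcal I}$. The vector $a$ is not constant under $\nu$, so $q=\sup_b\mathbb E\,e^{-\|a-b\|^2}<1$. By Markov's inequality,
$$\mathbb P_0(\mathcal E)\le e^{d\kappa^2/c^2}q^{|\mathcal I|}\le e^{-2c'd}$$
for some $c'>0$, if $\kappa$ is small enough. Therefore
$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal L>c'd)+e^{c'd}\,\mathbb P_0(\mathcal E)\to0 .$$
Since $\mathbb P(\sigma_{\min}(W_{\mathcal J})<c)\to0$, the claim follows. ∎
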